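# Completeness of Distributionally Robust Domain Adaptation for Agnostic Risk Certificates

Claude

*Autonomous unpublished manuscript*

**Abstract.** A risk certificate is an upper confidence bound on the target risk of a model, computed without target labels. Distributionally robust optimization (DRO) produces one by maximizing the risk over an ambiguity set that contains the truth. We prove that this special form matches every *agnostic* certificate for a bounded loss, at polynomial sample cost. Agnostic means valid for every law of one finite-valued ingredient. That ingredient can be the labels (covariate shift, bounded density ratio), the source losses (any shift with bounded joint density ratio), or the target predictions (any shift, finitely many labels).

From a certificate that uses $n$ observations we build a convex ambiguity set without looking at that ingredient. With high probability, the set contains the true weights or conditional label laws of the sample, and its worst-case risk is at most the certificate's median plus $\eta$. For fixed $\eta$, confidence, ratio bound and alphabet, the construction uses $\tilde O(n^{5/2})$ observations and $O(n)$ copies of the data from the other domain. Both exponents are optimal. The construction is not computationally efficient.

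In the third setting, it follows that any risk level that can be certified for some model can be reached by learning, with no complexity term. For covariate shift with only a ratio bound and non-atomic inputs, we also identify the asymptotically best certificate explicitly.

## 1. Introduction

In domain adaptation (DA), a model is trained on labeled source data and deployed on a target domain from which only unlabeled data are available. Its target risk cannot be measured directly. One therefore wants a *certificate*: a statistic that exceeds the target risk with high probability.

Many methods estimate or bound this risk. Some estimate the density ratio and reweight the source losses [2, 3, 4]. Some also fit a model of the labels [5], and others choose the weights and the predictor together [6, 7]. With unrestricted labels, a bounded density ratio alone does not make adaptation possible [8]. A theory of certificates must therefore cover the case in which even the best one stays far above the true risk.

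DRO offers a particular kind of certificate. One builds a set of plausible target distributions and reports the largest risk in it. Awad and Atia [1], building on [9], use a Maximum Mean Discrepancy (MMD) ball around the reweighted source sample, and they prove coverage when the weights are the true ones. They leave open the construction of suitable sets when the conditional law of the labels also shifts. Another line of work uses sets of conditional label distributions [10].

The appeal of DRO is that one set controls all losses at once, and the resulting bound is convex in the loss. This is also a heavy requirement. A general certificate has to bound one number, whereas an ambiguity set has to cover a whole distribution. Sets built for coverage can be much larger than a single bound requires [11]. We ask whether this requirement limits what DRO can certify.

Without domain shift, DRO has known optimality properties. Relative-entropy balls give the least conservative bounds in a large-deviation regime [12, 13], and empirical divergence balls recover central-limit guarantees [14]. These results are asymptotic, and the distribution of interest is learned from its own samples. We know of no comparable finite-sample result for a target that is unlabeled and possibly unidentifiable.

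Our contributions are as follows. Losses are bounded throughout.

1. **Completeness (Theorem 3).** We treat three settings: covariate shift with bounded ratio, arbitrary shift with bounded joint ratio, and arbitrary shift with finitely many labels. The certificate must be valid for every law of the labels, source losses or target predictions, respectively, and these must be finite-valued. Every such certificate is matched by a DRO bound that uses polynomially more data. The comparison holds instance by instance, with an arbitrarily small additive error and no multiplicative loss.
2. **An explicit optimal set (Theorem 4).** Under covariate shift with only a ratio bound, and for non-atomic inputs, the asymptotically best certificate *maximizes* the weighted loss over the kernel mean matching constraints. It remains valid under conditional shift with the same bound on the joint ratio.
3. **Certification implies learning (Theorem 5).** In the third setting, the DRO learner attains, up to an additive error, the best risk level certifiable for any measurable predictor. Garg et al. [15] observed a related equivalence between identifying accuracy and identifying the best predictor at the population level.
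4. **Optimal exponents (Theorem 6 and Proposition 7).** The exponent $5/2$ in Theorem 3 is necessary already under covariate shift. The linear number of copies of the other domain's data is necessary in the third setting.

Our main tool is a subsampling lemma of the kind studied for dense constraint satisfaction problems. See [16] for fixed arity and [17] for bounds polynomial in the arity. We prove the form we need from scratch. The principle that a sampled witness can be dispensed with also appears in nondeterministic property testing [18].

## 2. Background

### 2.1 Notation

We write $P\psi=\int\psi\,dP$ and $P_N\psi=\frac1N\sum_{i\le N}\psi(z_i)$. The letter $C$ denotes an absolute constant that may change from line to line, and $\tilde O$ hides logarithmic factors. All functions are measurable, and the loss $\ell$ takes values in $[0,1]$.

### 2.2 Domain Adaptation and Risk Certificates

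One framework covers our three settings. We observe i.i.d. *records* $z\sim P$. Each record carries a *mark* $a$ from a set $\mathcal A$ of size $q\ge2$. A *marking rule* $f$ is a conditional law of $a$ given $z$, and $P_f$ is the resulting law of $\xi=(z,a)$. We also observe *auxiliary data* $V$, independent of the marked records, whose law does not depend on $f$. Any random seed is included in $V$.

The target risk has the form
$$R(f)=\mathbb E_{P_f}\langle w(z),\lambda(z,a)\rangle .$$
Here $\lambda$ is known, and $w$ is an unknown function with values in a known polytope $\mathcal W$. We assume $0\le\langle v,\lambda(z,a)\rangle\le B$ for all $v\in\mathcal W$. An *instance* consists of $P$, $w$ and the law of $V$.

| Setting | Record | Mark | $w$ | $\lambda$ | $V$ |
|---|---|---|---|---|---|
| (S1) Covariate shift, fixed model $h$ | source input $x$ | label $y$ | density ratio, in $[0,B]$ | $\ell(h(x),y)$ | target inputs |
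| (S2) Any shift with bounded joint ratio | source pair $(x,y)$ | the model's loss | joint density ratio, in $[0,B]$ | $a$ | target inputs |
| (S3) Any shift, finitely many labels | target input $x$ | the model's prediction | target law of $y$ given $x$ | $(\ell(a,y))_y$ | labeled source sample |

In (S3), $\mathcal W$ is a simplex, $B=1$, and the two domains need not overlap.

A *certificate* is a real statistic $U(\xi_1,\dots,\xi_n,V)$. It is **agnostically valid** at an instance if
$$\Pr\{U\ge R(f)\}\ge 3/4\qquad\text{for every marking rule } f .$$
We measure its typical value by $\operatorname{med}(f)=\min\{t:\Pr(U\le t)\ge1/2\}$.

Validity may rest on any assumption about the instance, such as smoothness, a parametric family, or label shift in (S2). It may not rest on an assumption about $f$. The certificate may still be much tighter for some $f$ than for others, for example because it fits a model of the marks. In (S1) it may inspect $h$ freely. In (S2) and (S3) it sees the model, which may be randomized, only through the marks.

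### 2.3 Distributionally Robust Optimization

An *ambiguity set* is a set $\Omega\subseteq\mathcal W^N$ computed from unmarked records $z_1,\dots,z_N$ and independent copies $V_1,\dots,V_L$ of $V$. In (S1) and (S2) it is a set of reweightings of the source sample. In (S3) it is a set of conditional label laws on the target sample.

For $a\in\mathcal A^N$, define the worst-case and true sample risks
$$J_\Omega(a)=\sup_{v\in\Omega}\frac1N\sum_{i=1}^N\langle v_i,\lambda(z_i,a_i)\rangle,\qquad R_N(a)=\frac1N\sum_{i=1}^N\langle w(z_i),\lambda(z_i,a_i)\rangle .$$
We say that $\Omega$ *covers* if $(w(z_i))_{i\le N}\in\Omega$. In that case $R_N(a)\le J_\Omega(a)$ for all $q^N$ mark vectors, including those chosen after seeing the data.

## 3. Completeness of Distributionally Robust Domain Adaptation

Fix a certificate $U$ and a tolerance $\eta>0$. Given $a\in\mathcal A^N$, attach the marks $a$ to the records. Run $U$ on $n$ distinct marked records and one copy $V_l$, all chosen uniformly at random. Write $\Pr_*$ for probability over this choice, and set
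$$\Phi(a)=\min\{t:\Pr{}_*(U\le t)\ge0.4\},$$
$$\Omega=\Big\{v\in\mathcal W^N:\ \frac1N\sum_{i}\langle v_i,\lambda(z_i,a_i)\rangle\le\Phi(a)+\eta\ \text{ for all }a\in\mathcal A^N\Big\}.\tag{1}$$
This is a polytope, and it does not depend on the actual marks.

The difficulty is coverage. Validity of $U$ concerns rules fixed in advance, whereas a vector $a$ in (1) can be tailored to the whole sample. There are $q^N$ such vectors and only $N/n$ disjoint runs of $U$, so a direct union bound fails. We need two lemmas. The first is a sample compression bound in the style of [19].

For a random function $\psi$, put $\|\psi\|^2=\mathbb E\,P\psi^2$ and $\|\psi\|_N^2=\mathbb E\,P_N\psi^2$.

**Lemma 1.** *Let $z_1,\dots,z_N$ be i.i.d. from $P$, with marks that may depend on the entire sample. Draw a list of at most $m$ indices independently of the sample. Let $\psi$ be a function with values in $[-s,s]$ that is determined by the list and the marked records it indexes. With $\beta=m\ln q/N$,*
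$$|\mathbb E(P_N-P)\psi|\le2\sqrt\beta\,\|\psi\|+4s\beta,\qquad \big|\,\|\psi\|_N-\|\psi\|\,\big|\le4s\sqrt\beta .$$

*Proof.* Let $T$ be the set of listed indices. Conditionally on the list and on $(z_i)_{i\in T}$, there are at most $q^m$ candidates for $\psi$. For each candidate and each $0<\theta\le1/s$, the inequality $e^x\le1+x+x^2$ for $x\le 1$ gives
$$\mathbb E\exp\Big(\theta\sum_{i\notin T}(\psi(z_i)-P\psi)-N\theta^2P\psi^2\Big)\le1 .$$
Sum over the candidates and apply Jensen's inequality. The indices in $T$ contribute at most $2sm/N\le3s\beta$, so
$$\mathbb E(P_N-P)\psi\le\theta\|\psi\|^2+\beta/\theta+3s\beta .$$
Taking $\theta=\min(1/s,\sqrt\beta/\|\psi\|)$, and repeating for $-\psi$, proves the first claim.

Apply the first claim to $\psi^2$, and write $d=2s\sqrt\beta$. This gives $|\,\|\psi\|_N^2-\|\psi\|^2|\le d\|\psi\|+d^2$, which forces $|\,\|\psi\|_N-\|\psi\|\,|\le2d$. ∎

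The second lemma says that marks tailored to a large sample look, on small subsamples, like marks drawn from fixed rules. Its proof extends an optimal marking greedily, as in [20]. The extension is controlled by chaining with a variance penalty, in the spirit of offset complexities [21].

**Lemma 2.** *Let $N\ge k\ge2$, and let $g$ be a $[0,1]$-valued function of $k$ marked records. For a list of marked records, let $\bar g$ be the average of $g$ over ordered $k$-tuples of distinct positions. Then*
$$M_N:=\mathbb E\max_{a\in\mathcal A^N}\bar g\big((z_i,a_i)_{i\le N}\big)\le\sup_f\int g\,dP_f^{\otimes k}+C\ln^2(qN)\Big(\frac{k^{5/2}}N\Big)^{1/3}.$$

*Proof.* We may symmetrize $g$. Put
$$\Lambda=\ln(qN),\qquad c=(k^{5/2}/N)^{1/3},\qquad u=u_N=\Lambda^2c .$$
Steps 1–4 show that
$$M_N-M_{N+1}\le Cu_N/N\qquad\text{whenever }u_N\le1.\tag{2}$$
In that case $c\le u\le1$, $N\ge2k$ and $k/N\le c/k$.

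*Step 1: adding one record.* Let $\xi_i=(z_i,a_i)$, $i\le N$, be an optimal marking. Order these records at random, and let $Y_b$ be the value of $\bar g$ on the first $b$ of them. Then $(Y_b)_{b\ge k}$ is a reverse martingale in $[0,1]$. Its increments are centered and orthogonal, so some deterministic $b\in[k,2k-1]$ satisfies $\mathbb E(Y_{b+1}-Y_b)^2\le1/k$.

For a $b$-subset $I\subseteq[N]$ and any marked record $\xi$, define
$$D_I(\xi)=\bar g(\xi_I,\xi)-\bar g(\xi_I)\in[-1,1],\qquad D=\mathbb E_I D_I,\qquad \tau=\mathbb E_I D_I^2,$$
where $I$ is uniform.

Appending $\xi$ to a list of length $m$ changes $\bar g$ by $\frac k{m+1}(\bar g_\xi-\bar g)$. Here $\bar g_\xi$ is the average of $g(\xi,\cdot)$ over $(k-1)$-tuples of the list. Comparing $m=b$ with $m=N$ shows that appending $\xi$ to the full sample changes $\bar g$ by $\frac{b+1}{N+1}D(\xi)$. Giving a new record its best mark therefore yields
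$$M_{N+1}-M_N\ge\frac{b+1}{N+1}\,\mathbb E\,P\max_aD(\cdot,a).\tag{3}$$

Let $i$ be uniform on $[N]$ and independent of everything else. Given $i\notin I$, the variable $D_I(\xi_i)$ has the law of $Y_{b+1}-Y_b$. Since $\Pr(i\in I)\le2k/N$,
$$\mathbb E D_I(\xi_i)\ge-2c/k,\qquad \mathbb E D_I(\xi_i)^2\le3/k.\tag{4}$$

*Step 2: approximating a penalized score.* Define
$$F=D-c\tau,\qquad H(z)=\max_aF(z,a),\qquad \Delta(z)=\max_aD(z,a)-H(z)\in[0,1].$$
Let $\kappa_j=2^{-j}k^{-1/2}$ for $j=0,\dots,t$, where $t$ is the first index with $\kappa_t\le c/k$. Then $\kappa_t>c/(2k)$ and $t\le C\Lambda$.

Draw i.i.d. uniform $b$-subsets $I_1,I_2,\dots$ independently of the sample. With $K_j=\lceil C_1\Lambda/(c\kappa_j)\rceil$, put
$$F_j=\frac1{K_j}\sum_{r\le K_j}\big(D_{I_r}-cD_{I_r}^2\big),\qquad H_j(z)=\max_aF_j(z,a).$$

Fix the sample and a point $z$. Each summand lies in $[-2,1]$, has mean $F$, and has second moment at most $4\tau$. Choose the absolute constant $C_1$ large enough. Bernstein's inequality and a union bound then show that, with probability at least $1-N^{-2}$,
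$$|F_j-F|(z,a)\le\sqrt{\kappa_j\,c\,\tau(z,a)}+\kappa_j\qquad\text{for all }a\text{ and }j.$$
Call this the good event for $z$.

Write $d=H(z)-F(z,a)\ge0$. Then $c\tau=D-F\le\Delta+d$, so
$$\sqrt{\kappa_jc\tau}\le\sqrt{\kappa_j\Delta}+d+\kappa_j/4 .$$
Use this for every $a$ to bound $H_j$ from above, and for a maximizer of $F$ to bound it from below. On the good event we get
$$|H_j-H|(z)\le\sqrt{\kappa_j\Delta(z)}+2\kappa_j\le3\sqrt{\kappa_j}.\tag{5}$$

For $j\ge1$, let $\psi_j$ be $H_j-H_{j-1}$ clipped to $[-8\sqrt{\kappa_j},8\sqrt{\kappa_j}]$. The remainder $H_t-H_0-\sum_j\psi_j$ is bounded by an absolute constant and vanishes on the good event. Under both $P$ and $P_N$, its expected mean is therefore $O(N^{-2})$ and its norm is $O(N^{-1})$. These errors are absorbed below.

*Step 3: passing from old records to a new one.* Put
$$\rho_1=\mathbb E\,P\Delta,\qquad \rho_2=\mathbb E[H_t(z_i)-F_t(\xi_i)],\qquad \rho=\rho_1+\rho_2 .$$
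Both $\rho_1$ and $\rho_2$ are nonnegative.

The functions $H_j$ and $\psi_j$ depend on at most $2kK_j$ marked records. Lemma 1 applies to them with
$$\beta_j\le C\Gamma/\kappa_j,\qquad\text{where }\Gamma=\frac{\Lambda^2k}{cN}=\Lambda^2c^2k^{-3/2}.$$
We will use the estimates
$$t\sqrt\Gamma\le Cuk^{-3/4},\qquad \sqrt{\Gamma\kappa_0}\le\frac uk,\qquad \frac{\Gamma}{\sqrt{\kappa_t}}\le\frac{Cu}k,\qquad \sqrt{\beta_0}\le\frac{Cu}{\sqrt k}.$$

By (5), $\|\psi_j\|\le C(\sqrt{\kappa_j\rho}+\kappa_j)$. The first bound of Lemma 1 gives
$$\sum_{j=1}^t|\mathbb E(P_N-P)\psi_j|\le C\sum_{j=1}^t\Big(\sqrt{\Gamma\rho}+\sqrt{\Gamma\kappa_j}+\frac\Gamma{\sqrt{\kappa_j}}\Big)\le Cu\Big(\sqrt{\frac\rho k}+\frac1k\Big).\tag{6}$$
The second bound of Lemma 1 gives
$$\sum_j\|\psi_j\|_N\le\sum_j\big(\|\psi_j\|+C\sqrt\Gamma\big)\le C(\sqrt\rho+k^{-1/2}).$$

It remains to treat $H_0$. By (4) and Jensen's inequality, $\mathbb E F_t(\xi_i)^2\le12/k$. Also $0\le H_t(z_i)-F_t(\xi_i)\le3$. Hence $\|H_t\|_N\le\sqrt{12/k}+\sqrt{3\rho}$. Subtracting the $\psi_j$ gives $\|H_0\|_N\le C(\sqrt\rho+k^{-1/2})$.

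The second bound of Lemma 1 transfers this estimate to $\|H_0\|$. The first bound then shows that $|\mathbb E(P_N-P)H_0|$ is also at most the right side of (6), with a larger constant. Altogether,
$$|\mathbb E(P_N-P)H_t|\le Cu\big(\sqrt{\rho/k}+1/k\big).\tag{7}$$

*Step 4: absorbing the error.* By (4),
$$\mathbb E P_NH_t=\rho_2+\mathbb E F_t(\xi_i)\ge\rho_2-5c/k .$$
By (5) and $\kappa_t\le u/k$,
$$\mathbb E PH\ge\mathbb E PH_t-\sqrt{\rho u/k}-Cu/k .$$
Combining these with (7),
$$\mathbb E\,P\max_aD=\rho_1+\mathbb E PH\ \ge\ \rho-C\sqrt{\rho u/k}-Cu/k\ \ge\ -C'u/k .$$
Together with (3), this proves (2).

*Step 5: summation and the limit.* For $N'=xN\ge N$ we have $u_{N'}\le u_N(1+\ln x)^2x^{-1/3}$. The lemma is trivial unless $u_N$ is below a small absolute constant, so we may assume $u_{N'}\le1$ for all $N'\ge N$. Summing (2) gives
$$M_N\le\limsup_{N'\to\infty}M_{N'}+Cu_N .$$

To identify the limit, fix $\varepsilon>0$. There are a finite partition of the record space and a $[0,1]$-valued function $g'$, depending on the records only through their cells, such that $\int\max_{a_1,\dots,a_k}|g-g'|\,dP^{\otimes k}\le\varepsilon$.

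Given a marking of $N'$ records, let $f$ assign to each cell the empirical law of its marks, and any law to empty cells. Then
$$\bar g'\le\int g'\,dP_f^{\otimes k}+\frac{k^2}{N'}+k\sum_{\text{cells }S}|P_{N'}(S)-P(S)| .$$
The last two terms do not depend on the marks and tend to zero in mean. Thus $\limsup M_{N'}\le\sup_f\int g\,dP_f^{\otimes k}+2\varepsilon$. Let $\varepsilon\to0$. ∎

We can now prove the main result.

**Theorem 3 (Completeness).** *Let $U$ be a certificate that uses $n$ marked records. Let $0<\eta\le B$, $0<\delta<1$ and $k=\max\{n,\lceil50B^2/\eta^2\rceil\}$. Suppose that*
$$N\ge C\big(k^{5/2}\ln^6(qk)+k^2\ln(1/\delta)\big),\qquad L\ge C\big(k\ln q+\ln(1/\delta)\big).$$
*At every instance at which $U$ is agnostically valid, the set $\Omega$ in (1) has the following properties.*

*(a) It covers with probability at least $1-\delta$.*

*(b) For every marking rule $f$, if the marks $A=(A_1,\dots,A_N)$ are drawn from $f$, then with probability at least $1-\delta$,*
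$$J_\Omega(A)\le\operatorname{med}(f)+\eta .$$

*Consequently, with probability at least $1-3\delta$,*
$$R(f)-B\sqrt{\frac{\ln(1/\delta)}{2N}}\ \le\ J_\Omega(A)\ \le\ \operatorname{med}(f)+\eta .$$

*Proof.* (a) For $k$ marked records, let $\hat R_k=\frac1k\sum_{j\le k}\langle w(z_j),\lambda(\xi_j)\rangle$, and define
$$g(\xi_1,\dots,\xi_k,V)=\mathbf 1\{U(\xi_1,\dots,\xi_n,V)<\hat R_k-\eta/2\}.$$
This function involves the unknown $w$ and is used only in the analysis.

The variance of $\hat R_k$ is at most $B^2/(4k)$, both for i.i.d. sampling and for sampling without replacement. So $\hat R_k$ deviates from its mean by more than $\eta/2$ with probability at most $0.02$. Agnostic validity then gives $\mathbb E g\le0.27$ under every $P_f$.

Let $G(a)$ be the average of $g$ over the $L$ copies of $V$ and over all ordered $k$-tuples of distinct records, marked by $a$. A fixed tuple has only $q^k$ markings. By Hoeffding's lemma, the expected maximum over these markings of
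$$\frac1L\sum_{l}g(\cdot,V_l)-\mathbb E_Vg(\cdot,V)$$
is at most $\sqrt{k\ln q/(2L)}$. Average over tuples, and apply Lemma 2 to $\mathbb E_Vg$. This gives
$$\mathbb E\max_aG(a)\le0.27+\sqrt{\frac{k\ln q}{2L}}+C\ln^2(qN)\Big(\frac{k^{5/2}}N\Big)^{1/3}\le0.32 .$$

Changing one record changes $\max_aG$ by at most $k/N$. Changing one $V_l$ changes it by at most $1/L$. By McDiarmid's inequality, $\max_aG\le0.37$ with probability at least $1-\delta$.

Under subsampling, $\hat R_k$ has mean $R_N(a)$. On the event above, every $a$ therefore satisfies
$$\Pr{}_*\{U<R_N(a)-\eta\}\le G(a)+0.02<0.4 .$$
Hence $R_N(a)\le\Phi(a)+\eta$ for all $a$, which is coverage.

(b) With marks drawn from $f$, the quantity $\Pr_*\{U\le\operatorname{med}(f)\}$ has expectation at least $1/2$. It has bounded differences $n/N$ in each marked record and $1/L$ in each $V_l$. So it is at least $0.4$ with probability at least $1-\delta$. Then $\Phi(A)\le\operatorname{med}(f)$, and (1) gives the claim.

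The last assertion follows from (a), (b) and Hoeffding's inequality for $R_N(A)$. ∎

The construction does not need to know why $U$ is valid. It inherits every assumption that $U$ exploits, and it is tight wherever $U$ is tight.

In (S2) and (S3), a single $\Omega$ serves all models, and conditional shift is allowed. In (S1), one set serves $m$ given models if we intersect their sets and replace $\delta$ by $\delta/m$.

## 4. An Explicit Formulation for Bounded Density Ratios

The set (1) has exponentially many constraints. For the shifts considered in [1], the asymptotically best set has a simple description.

Let $x\in\mathbb R^d$ and $y\in\mathbb R$, and fix $B>1$ and a model $h$ with loss $\ell_h(x,y)$. Let $P_s$ be the source law of $(x,y)$. Assume covariate shift with ratio $w(x)\le B$, so that the target risk is $R_t=P_s(w\ell_h)$. Define
$$R^+=\sup\big\{P_s(v\ell_h):\ 0\le v(x,y)\le B,\ \ \mathbb E[v\mid x]=w(x)\big\},$$
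and let $R^-$ be the corresponding infimum. Such quantities are familiar as sharp bounds under unmeasured confounding [22, 23].

Suppose we have $n_s$ source pairs and $n_t$ target inputs $x_j'$. Let $\phi$ be the feature map of a Gaussian kernel, and put $\epsilon=(B^2/n_s+1/n_t)^{1/4}$. The kernel mean matching constraints [2] define the set
$$\mathcal K=\Big\{v\in[0,B]^{n_s}:\ \Big\|\frac1{n_s}\sum_iv_i\phi(x_i)-\frac1{n_t}\sum_j\phi(x'_j)\Big\|\le\epsilon\Big\}.$$
Let $J^+$ and $J^-$ be the maximum and minimum of $\frac1{n_s}\sum_iv_i\ell_h(x_i,y_i)$ over $\mathcal K$. Both are convex programs. The lower bound below uses the resampling device of [24]; see also [25].

**Theorem 4.**

*(a) Let $U$ be any statistic of the two samples such that $\Pr(U\ge R_t)\ge3/4$ under every covariate shift with ratio at most $B$. If the source inputs are non-atomic, then $\Pr(U\ge R^+)\ge3/4$, whatever $n_s$ and $n_t$ are.*

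*(b) As $n_s,n_t\to\infty$, $J^+\to R^+$ and $J^-\to R^-$ in probability.*

*(c) For every shift with joint density ratio at most $B$, covariate shift or not, the target risk is at most $J^++B\sqrt{\ln(1/\delta)/(2n_s)}$ with probability at least $1-\delta-\epsilon^2$.*

*Proof.* (a) Take $v$ feasible for $R^+$, and put $v_\gamma=(1-\gamma)v+\gamma$ for $0<\gamma<1$. Then $\gamma\le v_\gamma\le B-\gamma(B-1)$.

Draw a pool of $M$ pairs from $P_s$. Let $P_s'$ be uniform on the pool, and let $P_t'$ have masses proportional to $v_\gamma$. The inputs in the pool are distinct almost surely, so $y$ is a function of $x$ there and the pair is a covariate shift. As $M\to\infty$, its ratio is at most $B$ with probability tending to one, and its target risk tends to $P_s(v_\gamma\ell_h)$.

Now sample data from $(P_s',P_t')$ and average over the pool. Repeated indices have vanishing probability, and the pool average of $v_\gamma$ tends to one. So the law of the data converges in total variation to that of independent samples from $P_s$ and from the input marginal of $v_\gamma P_s$. This limit is within total variation $\gamma n_t$ of the actual law.

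Hence, for every $\varepsilon>0$,
$$\Pr\{U\ge P_s(v_\gamma\ell_h)-\varepsilon\}\ge3/4-\gamma n_t .$$
Let $\gamma\to0$, then $\varepsilon\to0$, and take the supremum over $v$.

(c) Suppose $0\le v\le B$ and $vP_s$ has the target input marginal. At the vector $(v(x_i,y_i))_i$, the squared norm in the definition of $\mathcal K$ has mean at most $\epsilon^4$. By Markov's inequality, this vector lies in $\mathcal K$ with probability at least $1-\epsilon^2$. Apply this to the true joint ratio, and use Hoeffding's inequality.

(b) By the proof of (c) and the law of large numbers, $J^+\ge R^+-o_P(1)$ and $J^-\le R^-+o_P(1)$.

Conversely, take any sequence of vectors $v\in\mathcal K$, and consider the measures $\frac1{n_s}\sum_iv_i\delta_{(x_i,\ell_h(x_i,y_i))}$. Almost surely they are tight, and each weak limit is at most $B$ times the source law of $(x,\ell_h)$. The input marginal of such a limit has the same kernel embedding as the target marginal. The Gaussian embedding is injective on finite measures, so the two marginals coincide. The limit thus has a feasible density, and its risk lies in $[R^-,R^+]$. ∎

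For non-atomic inputs, the covariate shift assumption therefore adds nothing, asymptotically, to what the bound $B$ already certifies.

The theorem also bears on the joint minimization over weights in [1]. Suppose that $\operatorname{Var}(\ell_h\mid x)>0$ and $0<w(x)<B$ on a set of positive source probability. The feasible functions
$$v=w\pm\min(w,B-w)\,\big(\ell_h-\mathbb E[\ell_h\mid x]\big)$$
show that $R^-<R_t<R^+$. With such noisy losses, minimizing over the matching weights gives a value that is asymptotically below the target risk.

## 5. Generalization Bound

We now use the set (1) for learning. Assume the hypotheses of Theorem 3.

In (S2), let $\mathcal F$ be a countable class of models with losses in $\mathcal A$. Let $\hat h\in\mathcal F$ minimize $J_\Omega$ at its vector of source losses. With independent uniform signs $\sigma_i$, write
$$\mathfrak R_N=\mathbb E\sup_{h\in\mathcal F}\frac1N\sum_i\sigma_i\ell_h(z_i).$$

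In (S3), no class is needed. To predict at a new input $x$, replace a uniformly random record $z_i$ by $x$ and compute $\Omega$. Let $\hat a$ minimize $J_\Omega$ over $\mathcal A^N$, with a fixed tie-breaking rule, and output $\hat a_i$. Call this randomized predictor $\hat f$.

**Theorem 5.**

*(a) In (S2), for every $h\in\mathcal F$, with probability at least $1-3\delta$,*
$$R(\hat h)\le\operatorname{med}(h)+\eta+2B\,\mathfrak R_N+B\sqrt{\frac{\ln(1/\delta)}{2N}} .$$

*(b) In (S3),*
$$\mathbb E\,R(\hat f)\le\inf_f\operatorname{med}(f)+\eta+2\delta ,$$
*where the infimum is over all randomized predictors with values in $\mathcal A$.*

*Proof.* Let $\hat a$ be the selected mark vector, and let $A$ be the mark vector of a fixed competitor $f$. By Theorem 3, with probability at least $1-2\delta$,
$$R_N(\hat a)\le J_\Omega(\hat a)\le J_\Omega(A)\le\operatorname{med}(f)+\eta .\tag{8}$$

For (a), use symmetrization, contraction with the multipliers $w(z_i)\in[0,B]$, and McDiarmid's inequality. With probability at least $1-\delta$, they bound $\sup_{\mathcal F}(R-R_N)$ by the last two terms of the claim.

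For (b), the sample remains i.i.d. after a record is replaced by a fresh target input. The replaced index is uniform and independent of the new sample. Hence $\mathbb E R(\hat f)=\mathbb E R_N(\hat a)$. Now use (8), together with $R_N\le1$ and $\operatorname{med}(f)\ge0$. ∎

Part (b) has no complexity term. If some model, however complicated, would be certified from its target predictions, then a model that meets the certified level can be learned without access to it.

This conclusion would fail if the certificate also saw predictions on the labeled source inputs. Without shift, a holdout set then certifies any accurate model, although accurate models cannot always be learned.

## 6. Lower Bounds on the Sample Sizes

We first show that the exponent $5/2$ cannot be improved by any other choice of ambiguity set, even with unlimited target data. In the example, the labels can act as a witness for a property of the source distribution that is hard to detect from the inputs alone. The hardness comes from moment matching, as in [26].

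**Theorem 6.** *Fix $0<\varepsilon<1$. For all large $n$, there are a family of covariate shifts with $B=4$ and binary labels, and a certificate on $n$ source pairs that is agnostically valid on the family, with the following property.*

*Let $n\le N\le n^{5/2-\varepsilon}$. Let $\Omega$ be any set computed from $N$ source inputs and any finite number of target inputs, and suppose it covers with probability at least $3/4$ throughout the family. Then, for some instance in the family and some labeling rule $f$,*
$$\operatorname{med}(f)\le0.7\qquad\text{and}\qquad\Pr\{J_\Omega(A)\ge0.9\}\ge2/3 .$$

*Proof.* *The family.* Fix an integer $p\ge4/\varepsilon$. Since $|t|$ is not a polynomial, some finite signed measure on $[-1,1]$ annihilates all polynomials of degree at most $p$ but not $|t|$. Normalizing its positive and negative parts gives probability measures $\nu_0,\nu_1$ with the same first $p$ moments and with
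$$m_0=\int|t|\,d\nu_0<m_1=\int|t|\,d\nu_1 .$$
Put $\gamma=(m_1-m_0)/5$, $K=\lceil n^{3/2}\rceil$ and $\alpha=n^{-1/2}\ln n$.

The input space is the disjoint union of $[K]\times\{\pm1\}$ and $[0,1]$. For $\theta\in[-\alpha,\alpha]^K$, the source gives mass $(1+s\theta_j)/(4K)$ to $(j,s)$ and has density $1/2$ on $[0,1]$. Write $\bar\theta=\sum_j|\theta_j|/(K\alpha)$. The family has two types of instances.

- Type 0: $\bar\theta\le m_0+\gamma$, and the target is any law on $[0,1]$ with density at most $2$.
- Type 1: $\bar\theta\ge m_0+4\gamma$, and the target is uniform on $[0,1]$.

Labels lie in $\{0,1\}$, and the loss is $y$. This is the error of the constant classifier $0$.

*The certificate.* A *conflict* is a pair of observations at $(j,+)$ and $(j,-)$ that both have label $1$. Let
$$T=\frac2{n\alpha}\sum_i(2y_i-1)\mathbf 1\{x_i\notin[0,1]\}.$$
If there is no conflict and $T\ge m_0+3\gamma$, output $0.1+\frac2n\sum_iy_i\mathbf 1\{x_i\in[0,1]\}$. Otherwise output $1$. On type 1 this is valid by Chebyshev's inequality.

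Let $f_{j\pm}$ be the probability of label $1$ at $(j,\pm)$, and put $\pi=\frac1K\sum_jf_{j+}f_{j-}$. Then $\operatorname{Var}T\le4/\ln^2n$, and
$$\mathbb E T=\frac1{K\alpha}\sum_j\big[f_{j+}+f_{j-}-1+\theta_j(f_{j+}-f_{j-})\big]\le\frac\pi\alpha+\bar\theta .$$

Consider type 0. If $\pi\le\gamma\alpha$, then $T<m_0+3\gamma$ with probability tending to one. If $\pi>\gamma\alpha$, the number $X$ of conflicts satisfies
$$\mathbb E X\ge\frac{n(n-1)(1-\alpha^2)\pi}{16K}\to\infty,\qquad \operatorname{Var}X\le(1+2n/K)\,\mathbb E X .$$
The variance bound holds because, given one conflict, any further observation forms a conflict with one of its members with probability at most $1/K$. In both cases the output is $1$ with probability tending to one, uniformly in $f$ and $\theta$. So the certificate is agnostically valid on the family.

On type 1, choose $f_{js}=\mathbf 1\{s=\operatorname{sgn}\theta_j\}$ with $\operatorname{sgn}0=1$, and use fair-coin labels on $[0,1]$. There are no conflicts, and $\mathbb E T=\bar\theta$. Hence $U\to0.6$ in probability, and $\operatorname{med}(f)\le0.7$.

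*The inputs do not reveal the type.* Draw the $\theta_j/\alpha$ i.i.d. from $\nu_r$, for $r\in\{0,1\}$. The condition on $\bar\theta$ for type $r$ then holds with probability tending to one.

Let $N_j$ be the number of source inputs in $\{j\}\times\{\pm1\}$. The law of these counts does not depend on $\theta$. By a Chernoff bound, all of them are at most $n^{1-\varepsilon}$ with probability tending to one.

Given the counts, the signs in group $j$ have likelihood $\prod_i(1+s_i\theta_j)$ relative to fair signs. Expand this product and use the matching moments. The squared $L^2$ distance between the two mixtures for group $j$ is at most $4\sum_{d>p}(N_j\alpha^2)^d$. Summing over the groups, the total variation distance between the two laws of the source inputs is at most
$$o(1)+CK\,(n^{-\varepsilon}\ln^2n)^{p/2}=o(1).$$

*Coverage forces a large bound.* Split $[0,1]$ into $M$ pairs of equal intervals. Choose one interval from each pair at random, and let the target be uniform on their union $S$. The true weights are $4\cdot\mathbf 1_S(x_i)$.

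As $M\to\infty$, the joint law of the inputs and the true weights converges in total variation. In the limit the target is uniform on $[0,1]$, and the weights are $v_i=4\sigma_i\mathbf 1\{x_i\in[0,1]\}$. Here the $\sigma_i\in\{0,1\}$ are fair coins independent of all inputs.

Coverage on type 0 therefore gives $\Pr(v\in\Omega)\ge3/4-o(1)$ under the prior $\nu_0$ and the uniform target. By the previous step the same holds under $\nu_1$, and hence for some $\theta$ of type 1.

At that instance the labels on $[0,1]$ are themselves independent fair coins, so they can play the role of $\sigma$. When $v\in\Omega$,
$$J_\Omega(A)\ge\frac4N\sum_iy_i\mathbf 1\{x_i\in[0,1]\},$$
and the right side tends to $1$ in probability. ∎

The number of copies of the auxiliary data is also of the right order in $n$.

**Proposition 7.** *Let $n\ge2000$ be a multiple of $1000$. In (S3) with binary labels, there are a family of instances and a certificate agnostically valid on it with the following property. Any ambiguity set satisfying (a) and (b) of Theorem 3 throughout the family, with $\eta=\delta=0.05$, needs $L\ge n/2000$, whatever $N$ is.*

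*Proof.* Let both domains be uniform on $K=n^2/1000$ points, with a common unknown labeling $y^*$ and the $0$–$1$ loss. Let $V$ consist of $n$ labeled source points $(x_i,y_i)$, and put
$$U=0.1+\frac K{n^2}\sum_{i,j}\mathbf 1\{x_i=z_j,\ y_i\ne a_j\}.$$
The second term has mean $R(f)$ and variance at most $K/n^2+2/n\le0.002$. So $U$ is agnostically valid by Chebyshev's inequality. It equals $0.1$ for the predictor $y^*$.

The proof of Theorem 5(b) uses only properties (a) and (b). It therefore yields a predictor with expected risk at most $0.25$ for every $y^*$. For a uniformly random $y^*$, any predictor built from $Ln$ labels has expected risk at least $\frac12(1-Ln/K)$. Hence $L\ge K/(2n)=n/2000$. ∎

## 7. Conclusion and Future Work

For bounded losses and finite-valued marks, every agnostically valid certificate in the three settings of Section 2.2 is matched, up to an additive error, by a worst-case risk over a convex ambiguity set built without the marks. The result allows conditional shift and does not require the target risk to be estimable. Its sample cost has exponent $5/2$ in the records and is linear in copies of the auxiliary data, and neither exponent can be lowered in general.

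Three questions remain open. The set (1) takes exponential time to construct, and we do not know when an efficient certificate has an efficient DRO counterpart. The logarithmic factors and the dependence on $B/\eta$ have not been optimized. Finally, Theorem 3 does not cover certificates whose validity relies on a model of the marks, such as a well-specified regression function.
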